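# A CHORD CRITERION FOR UNIQUENESS IN REGION OF INTEREST CONE-BEAM TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cone-beam tomography when only the rays through a convex region of interest (ROI) are measured. The object is an integrable function supported in a compact convex set, and the source moves on a connected trajectory outside that set. We prove that if the object is piecewise constant or piecewise polynomial near one point of the ROI lying on a chord of the trajectory, then it is determined on the whole irradiated region. This gives uniqueness off the source plane for truncated circular scans whose ROI meets the disk bounded by the orbit. Conversely, around an interior point on no chord, every sufficiently small ROI has a piecewise constant null function equal to 1 in the ROI. An example shows that, for a circular scan, known subregions off the source plane need not give uniqueness.

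## 1. INTRODUCTION

This article is about the *interior problem*, or *region of interest (ROI) tomography*, in three dimensions. In the plane, Klann, Quinto and Ramlau [16] proved that a compactly supported function that is piecewise constant (PC) in the ROI is determined everywhere by its integrals over the lines meeting the ROI. They also proved that the PC assumption can be replaced by knowledge of the function on any open subset of the ROI.

Their first motivation is micro-CT. Many micro-CT scanners, like dental and C-arm scanners, use a cone beam whose source travels on a circle. The planar theorem then covers one slice, the plane of the circle, because every other plane contains at most two source positions. We ask whether the rest of the object is determined, and what happens for other trajectories.

Let $D\subset\mathbb R^3$ be compact and convex. An *object* is a real-valued $L^1$ function supported in $D$, and equalities between objects hold almost everywhere. The *trajectory* is a compact connected set $\Gamma\subset\mathbb R^3\setminus D$, such as a continuous curve. A *chord* is a segment with both endpoints in $\Gamma$. The cone-beam transform is

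$$Xf(a,\omega)=\int_0^\infty f(a+l\omega)\,dl,\qquad a\in\Gamma,\ \omega\in S^2. \tag{1.1}$$

An *ROI* is a nonempty open convex set $\Omega\subset D$. The *ROI data* $X_\Omega f$ are the values (1.1) on the rays that meet $\Omega$, for each $a$ and almost every such $\omega$. They depend only on the values of $f$ in the *irradiated region*

$$U=\{a+l(x-a): a\in\Gamma,\ x\in\Omega,\ l>0\}\supset\Omega. \tag{1.2}$$

We call $f$ *piecewise polynomial* in an open set $V$ if it equals a polynomial on each component of $V\setminus S$, where $S$ is a finite union of compact subsets of embedded $C^1$ surfaces. If the polynomials are constants, $f$ is PC in $V$. Neither $S$ nor the polynomials are assumed to be known.

Our goal is to show that the chords govern uniqueness. If $f$ is piecewise polynomial near one point of $\Omega$ on a chord, then $X_\Omega f$ determines $f$ on $U$ (Theorem 2.2). If an interior point of $D$ lies on no chord, then PC functions are not determined even inside small ROIs around it (Theorem 3.1). For the circle, we also construct a null function that vanishes on balls in the ROI on both sides of the source plane, but not on the whole ROI (Theorem 4.1).

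We next review earlier work. For the planar problem, see [6, 17] for known subregions, [22, 24] for PC and piecewise polynomial functions, and [15] for stability. Ilmavirta and Mönkkönen [14] treat a known subregion in every dimension, but use all lines through it. For untruncated cone-beam data, stable inversion is governed by Tuy's condition [9, 21]. Approximate methods for truncated data are developed in [2] and, for circular scans, in [5, 18]. Points that satisfy Tuy's condition but lie on no chord are considered in [11, 20]. The support theorems in [3, 12] apply to truncated data once a measured ray is known to miss the object. In the interior problem no such ray is given.

Apart from [16], the closest article is that of Ye, Yu and Wang [23]. They reconstruct along chords through a known subregion by analytically continuing a Hilbert transform. This gives a three-dimensional result when those chords fill an open set, as they do for a helix. For a circle they fill only part of a plane. To our knowledge, uniqueness off that plane has not been proved before, and neither has the necessity of a chord for general trajectories. The main new step in our uniqueness proof is Lemma 2.5, which passes from a single chord to an open set of rays.

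Section 2 contains the uniqueness theorem, and Section 3 the converse. Section 4 treats known subregions off the source plane. In Section 5 we apply the results to weighted wavelet regularization, and Section 6 concludes.

## 2. UNIQUENESS FOR THE CONE-BEAM INTERIOR PROBLEM

We begin with a version of the familiar stacked-disk (Defrise) phantom. It shows that the planar theorem does not carry over without a geometric hypothesis.

**Example 2.1.** Let $\Gamma$ be the unit circle in $\{x_3=0\}$, and let $(0,0,z_0)$, $z_0\ne0$, be an interior point of $D$. Let $\Omega$ be the ball of radius $\varepsilon$ about this point. In $D$, put $f=1$ where $|x_3-z_0|<\varepsilon$, $f=-1$ where $\varepsilon<|x_3-z_0|<2\varepsilon$, and $f=0$ elsewhere. For small $\varepsilon$, each measured ray crosses all three slabs inside $D$. Hence $X_\Omega f=0$, although $f$ is PC and equals 1 in $\Omega$.

**Theorem 2.2.** *Let $\Omega$ be an ROI, and let $V\subset\Omega$ be an open set that meets a chord of $\Gamma$. Let $f_1,f_2$ be objects such that $f_1-f_2$ is piecewise polynomial in $V$. If $X_\Omega f_1=X_\Omega f_2$, then $f_1=f_2$ on $U$.*

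The hypothesis on $f_1-f_2$ holds if both objects are PC in $V$, with unrelated partitions, or if they agree in $V$. The set $V$ may be arbitrarily small, and the objects need only be integrable outside it.

*Proof of Theorem 2.2.* By linearity, we may work with $f=f_1-f_2$ under the following assumption.

**Hypothesis 2.3.** *$f$ is an object and $X_\Omega f=0$.*

For $a\notin D$, put $f_a(\rho,\omega)=f(a+\rho\omega)$ for $\rho>0$, and $f_a=0$ for $\rho\le0$. This is a compactly supported function in $L^1(\mathbb R\times S^2)$. Convolving in $\rho$ with $\mathrm{p.v.}\,1/(\pi\rho)$ and returning to Cartesian coordinates gives a real distribution on $\mathbb R^3\setminus\{a\}$,

$$H_af(x)=\frac1\pi\,\mathrm{p.v.}\!\int_0^\infty f\big(a+l(x-a)\big)\frac{dl}{1-l}. \tag{2.1}$$

It is the Hilbert transform of $f$ along the rays from $a$.

The first lemma is a weak form of the differentiated backprojection identity [10, 19, 25], which is used in planes through a chord in [8]. We give a proof for our setting.

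**Lemma 2.4.** *Under Hypothesis 2.3, $H_af=H_bf$ in $\Omega$ for all $a,b\in\Gamma$.*

*Proof of Lemma 2.4.* For $\varphi\in C_c^\infty(\Omega)$, $a\notin D$ and $l>0$, let

$$\Phi_\varphi(a,l)=\int f\big(a+l(x-a)\big)\varphi(x)\,dx=l^{-3}\int f(y)\,\varphi\Big(a+\frac{y-a}{l}\Big)dy.$$

This function is smooth. Locally uniformly in $a$, it vanishes for $l$ outside a compact subset of $(0,\infty)$. The last expression gives $\partial_{a_j}\Phi_\varphi=(1-1/l)\Phi_{\partial_j\varphi}$. By Hypothesis 2.3,

$$\int_0^\infty\Phi_\varphi(a,l)\,dl=0\qquad\text{for } a\in\Gamma,\ \varphi\in C_c^\infty(\Omega). \tag{2.2}$$

Since $1/(1-l)=1+l/(1-l)$, for $a\in\Gamma$ we have

$$\pi\langle H_af,\varphi\rangle=T(a):=\mathrm{p.v.}\!\int_0^\infty\Phi_\varphi(a,l)\frac{l\,dl}{1-l}.$$

The function $T$ is smooth on $\mathbb R^3\setminus D$, and $\partial_{a_j}T=-\int\Phi_{\partial_j\varphi}\,dl$ vanishes on $\Gamma$ by (2.2). So $T(\Gamma)$ is an interval consisting of critical values. By Sard's theorem it is a single point. $\square$

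For the next lemma we use three facts about the analytic wave front set $\mathrm{WF}_A$.

* **(A)** If the Fourier transform of a tempered distribution $v$ on $\mathbb R^n$ is supported in a closed cone $F$, then $\mathrm{WF}_A(v)\subset\mathbb R^n\times F$ [13, Lemma 8.4.17].
* **(B)** Under real analytic changes of coordinates, $\mathrm{WF}_A$ transforms as a subset of the cotangent bundle [13, Theorem 8.5.1].
* **(C)** If $\psi$ is real analytic, $\psi|_{\operatorname{supp}v}$ has a local maximum at $x$, and $d\psi(x)\neq0$, then both $(x,\pm d\psi(x))$ belong to $\mathrm{WF}_A(v)$ [13, Theorem 8.5.6].

The use of (C) in tomography goes back to Boman and Quinto; see [3]. The sweeping argument below is a form of the double cone theorem [4]. We apply it to a complex combination of $f$, $H_af$ and $H_bf$ whose wave front set is restricted even at points outside the ROI.

**Lemma 2.5.** *Assume Hypothesis 2.3, and suppose that $a=0$ and $b=(1,0,0)$ belong to $\Gamma$. Let $0<c<1$ and $\varepsilon>0$. Suppose that the triangle*

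$$\Sigma=\{(c,\rho,\kappa\rho):0<\rho<\varepsilon,\ |\kappa|<\varepsilon\}$$

*lies in $\Omega$, and that $f$ equals a polynomial $g$ in a neighborhood of $\Sigma$. Then $f$ vanishes on an open cone with vertex $a$ that contains $(c,\rho,0)$ for all small $\rho>0$.*

*Proof of Lemma 2.5.* On $\mathbb R^3\setminus\{a,b\}$, define

$$u=\tfrac12(f+iH_af)+\tfrac12(f-iH_bf)-g.$$

Then $\operatorname{Re}u=f-g$, and $u=0$ near $\Sigma$ by Lemma 2.4.

Write $f+iH_af$ in polar coordinates about $a$, with $\omega$ in an analytic chart, and multiply by a cutoff $\chi(\omega)$. The result is the restriction to $\rho>0$ of a tempered distribution with Fourier transform $(1+\operatorname{sgn}\sigma)\widehat{\chi f_a}$, where $\sigma$ is dual to $\rho$. By (A) and (B), every $(x,\xi)\in\mathrm{WF}_A(f+iH_af)$ satisfies $\xi\cdot(x-a)\ge0$. In the same way, $\xi\cdot(x-b)\le0$ on $\mathrm{WF}_A(f-iH_bf)$. As $g$ is analytic,

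$$\xi\cdot(x-a)<0<\xi\cdot(x-b)\quad\Longrightarrow\quad(x,\xi)\notin\mathrm{WF}_A(u). \tag{2.3}$$

In $\{x_2>0\}$ we use the analytic coordinates

$$s=\frac{x_1}{c\,x_2},\qquad t=\frac{1-x_1}{(1-c)x_2},\qquad\kappa=\frac{x_3}{x_2}.$$

The set $Q=\{s>1/\varepsilon,\ t>1/\varepsilon,\ |\kappa|<\varepsilon\}$ is an open tetrahedron with the chord $[a,b]$ as an edge, and $\Sigma=Q\cap\{s=t\}$. Moreover,

$$(x-a)\cdot\nabla=-\frac{1}{(1-c)x_2}\,\partial_t,\qquad (x-b)\cdot\nabla=-\frac1{c\,x_2}\,\partial_s. \tag{2.4}$$

We claim that $u=0$ in $Q$. Suppose that $(s_0,t_0,\kappa_0)\in Q\cap\operatorname{supp}u$ and $s_0>t_0$. Choose $s_1>s_0$, $1/\varepsilon<t_1<t_0$ and $|\kappa_0|<\kappa_1<\varepsilon$. Maximize

$$\psi=(s_1-s)(t-t_1)(\kappa_1^2-\kappa^2)$$

over the part of $\operatorname{supp}u$ in the compact prism $\{t_1\le t\le s\le s_1,\ |\kappa|\le\kappa_1\}$. The maximum is positive. The face $s=t$ misses $\operatorname{supp}u$, and $\psi=0$ on the other faces. So the maximum is attained at an interior point $x$, where $\partial_s\psi<0<\partial_t\psi$. By (2.3) and (2.4), $(x,d\psi(x))\notin\mathrm{WF}_A(u)$, contrary to (C). If $s_0<t_0$, exchange $s$ and $t$ and use $-d\psi$. This proves the claim.

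Taking real parts gives $f=g$ in $Q$. The part of $Q$ near $a$ lies outside $D$, so $g$ vanishes on an open set. Hence $g=0$, and $f=0$ in $Q$.

Finally, consider the ray $\{l(c,\rho,\kappa\rho):l>0\}$ through a point of $\Sigma$. It lies in $Q$ for

$$0<l<l_\rho:=\big(c+(1-c)\rho/\varepsilon\big)^{-1},$$

and $l_\rho>1$. As $\rho\to0$, the point with $l=l_\rho$ tends to $b\notin D$, uniformly in $\kappa$. For small $\rho$ that point is therefore outside $D$, whereas the point with $l=1$ is in $D$. By convexity, the ray misses $D$ for $l\ge l_\rho$. These rays form the required cone. $\square$

Let $G$ be the common restriction to $\Omega$ of the distributions $H_af$, $a\in\Gamma$. Let $\Omega_0$ be the set of points of $\Omega$ near which both $f$ and $G$ vanish. The last lemma uses the usual analytic continuation of the Hilbert transform, as in [6, 17, 23].

**Lemma 2.6.** *Assume Hypothesis 2.3, and let $x\in\Omega$ and $a\in\Gamma$. Then $x\in\Omega_0$ if and only if $f$ vanishes on an open cone with vertex $a$ that contains $x$.*

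*Proof of Lemma 2.6.* If $f$ vanishes on such a cone, so does $H_af$, by (2.1).

Conversely, if $x\in\Omega_0$, then $f_a$ and its Hilbert transform vanish on a product neighborhood $I\times O$ of the polar coordinates of $x$. For $\chi\in C_c^\infty(O)$, let $F(\rho)=\int f_a(\rho,\omega)\chi(\omega)\,d\omega$. The function $\zeta\mapsto\int F(\rho)(\zeta-\rho)^{-1}d\rho$ is holomorphic on the connected set $\mathbb C\setminus\operatorname{supp}F$ and vanishes on $I$. It is therefore zero. Expansion at infinity shows that all moments of $F$ vanish, so $F=0$. Since $\chi$ is arbitrary, $f_a=0$ on $\mathbb R\times O$. $\square$

We now finish the proof of the theorem. The set $\Gamma$ is not contained in a line, since it would then contain its chords, one of which meets $D$. If $\Gamma$ lies in a plane $\Pi$, put $\Omega'=\Omega\setminus\Pi$; this set has two convex components. Otherwise put $\Omega'=\Omega$.

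First we show that $\Omega_0$ meets every component of $\Omega'$. Let $S=S_1\cup\dots\cup S_m$ be the exceptional set of $f$ in $V$, where $S_j$ is a compact subset of a $C^1$ surface $M_j$. Let $I\subset V$ be an open subsegment of a chord. After shrinking $I$ at most $m$ times, each $S_j$ either contains $I$ or misses $I$.

Fix $x_0\in I$. If $I\subset S_j$, the tangent plane of $M_j$ at $x_0$ contains the chord. Thus all but finitely many unit vectors $e$ orthogonal to the chord are transverse to all these planes. For such an $e$, a short, thin open cone with vertex $x_0$ and axis $e$ lies in one component of $V\setminus S$. After a similarity transformation, Lemma 2.5 applies with $e=(0,1,0)$. By Lemma 2.6, $x_0+\rho e\in\Omega_0$ for small $\rho>0$. In the planar case, $e$ can be chosen to point to either side of $\Pi$.

Second, we show that membership in $\Omega_0$ is locally constant on $\Omega'$. By Lemma 2.6, it does not change when a point moves within $\Omega$ along a ray from any $a\in\Gamma$. For $x\in\Omega'$, choose $a_1,a_2,a_3\in\Gamma$ so that the vectors $x-a_j$ are linearly independent, and put $\sigma_j^\tau(y)=y+\tau(y-a_j)$. The map

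$$(\tau_1,\tau_2,\tau_3)\mapsto\sigma_3^{\tau_3}\sigma_2^{\tau_2}\sigma_1^{\tau_1}(x)$$

is a local diffeomorphism at $0$. So every point near $x$ is reached from $x$ by three such moves.

It follows that $\Omega'\subset\Omega_0$. By Lemma 2.6, $f$ vanishes near every ray from $\Gamma$ through $\Omega'$. These rays cover $U$, apart from the null set $U\cap\Pi$ in the planar case. $\square$

The chords of a circular arc fill its convex hull, so we obtain the following case.

**Corollary 2.7.** *Let $\Gamma$ be a circle or a circular arc, and let the ROI contain a point $x_0$ of the convex hull of $\Gamma$. Two objects that are piecewise polynomial near $x_0$ and have the same ROI data agree on $U$. The same holds for two objects that agree near $x_0$ and have the same ROI data.*

*Remark 2.8.* The proof allows the chord, or the entire source plane, to lie in a surface of discontinuity. It also works if polynomials are replaced by functions that are real analytic on $\mathbb R^3$.

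## 3. NONUNIQUENESS AWAY FROM THE CHORDS

The slabs in Example 2.1 work because a plane separates the ROI from $\Gamma$. No such plane exists for points in the convex hull of $\Gamma$. We replace the slabs by regions bounded by algebraic surfaces.

**Theorem 3.1.** *Let $x_0$ be an interior point of $D$ that lies on no chord of $\Gamma$. There are a ball $B_0$ about $x_0$ and PC objects $f$ and $\tilde f$, each taking finitely many values, such that for every ROI with $x_0\in\Omega\subset B_0$:*

1. *$X_\Omega f=0$ and $f=1$ in $\Omega$;*
2. *$X_\Omega\tilde f=0$ and $\tilde f=0$ in $\Omega$, but $\tilde f=1$ on a nonempty open subset of $U$.*

*Proof.* Take $x_0=0$. The directions of the rays from $\Gamma$ through $0$ form the compact set $K=\{-a/|a|:a\in\Gamma\}$. The hypothesis says that $K\cap(-K)=\emptyset$.

There is thus an odd continuous function on $S^2$ that equals 1 on $K$. Approximate it uniformly by a polynomial, take the odd part, and multiply the homogeneous terms by suitable powers of $|x|^2$. This gives a homogeneous polynomial $h$ of odd degree $d=2n+1\ge3$ that is positive on $K$. Let $K'$ be a finite union of closed spherical caps that contains $K$ in its interior and on which $h>0$. Then $K'\cap(-K')=\emptyset$. Put

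$$P_\tau(x)=h(x)-\tau\prod_{j=1}^n(|x|^2-j^2),\qquad\tau\in\mathbb R.$$

For $\omega\in K'$ and $y\perp\omega$, the polynomial $l\mapsto P_\tau(y+l\omega)$ has degree $d$. The sum of its roots is

$$\frac{\tau-y\cdot\nabla h(\omega)}{h(\omega)}, \tag{3.1}$$

which is an affine function of $\tau$.

Let $y=0$ and let $|\tau|$ be large. By the intermediate value theorem there is a root within $1/4$ of each of $\pm1,\dots,\pm n$. By (3.1), the remaining root is $\tau/h(\omega)+O(1)$. Fix a large $M$, and from now on let $\tau\in\{-M,M,2M,3M\}$. By compactness, there are $\delta,R>0$ such that, for $\omega\in K'$ and $|y|\le\delta$:

* all $d$ roots are real and simple, and they satisfy $1/2<|l|<R$;
* the number of positive roots is $n+1$ if $\tau>0$, and $n$ if $\tau<0$.

Call $(x,\omega)$ *admissible* if $\omega\in K'$ and the line $x+\mathbb R\omega$ passes within $\delta$ of $0$. Let $N_\tau(x,\omega)$ be the number of zeros of $P_\tau$ on $\{x+l\omega:l>0\}$. It is locally constant on the set of admissible pairs with $P_\tau(x)\ne0$. Put

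$$N=2N_M-N_{-M}-N_{3M}.$$

On an admissible line $y+l\omega$, we have $N=1$ for $|l|\le1/2$ and $N=0$ for $|l|\ge R$. The integral of $N_\tau$ over $-R<l<R$ equals $dR$ plus (3.1). The second difference of an affine function vanishes, so

$$\int_{\mathbb R}N(y+l\omega,\omega)\,dl=0. \tag{3.2}$$

Define $f=1$ on $\{|x|\le1/2\}$, $f(l\omega)=N(l\omega,\omega)$ for $\omega\in K'$ and $|l|>1/2$, and $f=0$ elsewhere. This is unambiguous because $K'\cap(-K')=\emptyset$. The function $f$ has compact support and takes finitely many values. It jumps only on compact parts of a sphere, of finitely many circular cones away from their vertex, and of the smooth surfaces traced by the simple roots. Hence it is PC.

Let $\eta>0$ be small. Consider a line that passes within $\eta$ of $0$ and whose direction $\omega$ is within $\eta$ of $K$. We claim that $f(x)=N(x,\omega)$ at each of its points at which no $P_\tau$ vanishes. For $|x|\le1/2$, both sides equal 1. For $|x|>1/2$, rotate the line about $x$, through an angle $O(\eta)$, until it passes through $0$. The pair remains admissible during the rotation, so $N$ does not change. This proves the claim, and by (3.2) the integral of $f$ over the line is zero.

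Now dilate $f$ about $0$ so that its support lies in $D$. If $B_0$ is small enough, then $f=1$ on $B_0$, and every ray from $\Gamma$ through $B_0$ lies on a line over which $f$ integrates to zero. By convexity, the part of that line behind the source misses $D$. This proves (1).

For (2), repeat the construction with $N_M-2N_{2M}+N_{3M}$ in place of $N$, and with the value $0$ on $\{|x|\le1/2\}$. On each line $\mathbb R\omega$, $\omega\in K'$, the resulting function equals 1 between the largest roots of $P_{2M}$ and $P_{3M}$. For $\omega\in K$, these points lie on measured rays. $\square$

Theorems 2.2 and 3.1 together give the criterion in the title.

**Corollary 3.2.** *For an interior point $x_0$ of $D$, the following are equivalent.*

1. *$x_0$ lies on a chord of $\Gamma$.*
2. *For every ROI $\Omega\ni x_0$, PC objects are determined in $\Omega$ by their ROI data.*
3. *For every ROI $\Omega\ni x_0$, objects that are piecewise polynomial near $x_0$ are determined in $U$ by their ROI data.*
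4. *For every ROI $\Omega\ni x_0$, every object is determined in $U$ by its ROI data and its values in $\Omega$.*

*Remark 3.3.* Tuy's condition cannot replace (1). Consider the trajectory $(\cos\theta,\sin\theta,H\cos3\theta)$ studied in [11]. For $0<|z|<H$, the point $(0,0,z)$ is interior to the convex hull, so every plane through it meets the trajectory. However, a chord that meets the vertical axis joins the parameters $\theta$ and $\theta+\pi$, and so it meets the axis at the origin. Theorem 3.1 therefore applies at $(0,0,z)$ whenever this point is interior to $D$.

## 4. KNOWN SUBREGIONS OFF THE SOURCE PLANE

In the plane, a known subregion may be placed anywhere in the ROI [16, Corollary 2.5]. One might therefore expect that in Theorem 2.2 only $\Omega$, and not $V$, has to meet a chord. For a circle, the two half-spaces are measured independently, so a known subregion would be needed in each. Even that is not enough.

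In this section, $r=(x_1^2+x_2^2)^{1/2}$, $z=x_3$ and $q=1-r^2$.

**Theorem 4.1.** *Let $\Gamma$ be the unit circle in $\{z=0\}$, and let*

$$D=\{r\le0.96,\ |z|\le2\},\qquad\Omega=\{r<0.03,\ |z|<1.2\}.$$

*There is a continuous object $f$ with $X_\Omega f=0$ that vanishes on the plane $z=0$ and near both points $(0,0,\pm1.1)$, but does not vanish identically in $\Omega$.*

The construction adapts the Herglotz–Petrovsky plane wave formula, and the regions where $f$ vanishes correspond to lacunas; see [1].

*Proof.* Let

$$A=w^2(3-w),\qquad B=w(w-2),\qquad C=1-A-B=(w-1)(w^2-3w-1),$$

and put $P_{q,z}=qA+zB+z^2C$. We regard a nonzero polynomial of degree at most 3 as having three roots in $\mathbb C\cup\{\infty\}$. We call it *hyperbolic* if these are distinct and lie in $\mathbb R\cup\{\infty\}$. For real polynomials this is an open condition.

*Step 1: hyperbolicity.* The polynomial $P=P_{q,z}$ is hyperbolic in each of the following cases.

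(a) *$z\ne0$ and $3z^2>4q$.* Here $P(0)=z^2>0$, $P(2)=4q-3z^2<0$, and the leading coefficient $z^2-q$ is positive.

(b) *$z>0$ and $0<q<1/9$.* By (a), we may assume $z<1$. Then $P(0)>0$ and $P(3)=3z-2z^2>0$, so it suffices to find a negative value in $(0,3)$. If $z>1/3$, then $P(1)=2q-z<0$. If $z\le1/3$, take $w=3z\le1$, which gives

$$z^{-2}P(w)=9q(3-w)+(w^3-4w^2+5w-5)<3-3=0.$$

(c) *$z>1$ and $q=z^2$.* Here $P=z^2-z(z-1)w(w-2)$ has two distinct real roots and a simple root at $\infty$.

*Step 2: the function.* For $m\in\mathbb R^3$ near $(1.21,1,1)$, put $\lambda=m_1m_3/m_2^2$ and $\mu=m_3/m_2$. Then

$$m_1qA+m_2zB+m_3z^2C=(m_2^2/m_3)\,P_{\lambda q,\mu z}.$$

Choose a nonzero $\phi\in C_c^\infty(\mathbb R^3)$, $\phi\ge0$, supported close to $(1.21,1,1)$. We require that, on its support, $1.2<\lambda<1.25$, $|\mu-1|<0.01$, and $P_{\lambda q,\mu z}$ is hyperbolic for all $(q,z)$ near $(1,1.1)$. This is possible by (c). For $\eta\in\mathbb R^3\setminus\{0\}$, let

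$$k(\eta)=-\frac12\int_{\mathbb R}|\sigma|\,\hat\phi(\sigma\eta)\,d\sigma=\lim_{\epsilon\to0^+}\operatorname{Re}\int\frac{\phi(m)\,dm}{(m\cdot\eta+i\epsilon)^2}. \tag{4.1}$$

The function $k$ is smooth, even and homogeneous of degree $-2$. The expression under the limit is obtained by inserting $e^{-\epsilon|\sigma|}$ in the first integral, so it is $O(|\eta|^{-2})$ uniformly in $\epsilon$. For $z\neq0$, define

$$F(x)=z^2\int_{\mathbb R}w^2\,k\big(qA(w),zB(w),z^2C(w)\big)\,dw.$$

Since $B$ and $C$ have no common zero and $\deg C=3$, $F$ is continuous on $\{z\ne0\}$.

*Step 3: where $F$ vanishes.* For real $P$ with three distinct roots, put $\tilde P(\theta)=\cos^3\theta\,P(\tan\theta)$ and

$$J(P)=\lim_{\epsilon\to0^+}\int_0^\pi\sin^2\theta\cos^2\theta\;\operatorname{Re}\big(\tilde P(\theta)+i\epsilon\big)^{-2}d\theta.$$

The integrand is $\pi$-periodic and the zeros of $\tilde P$ are simple. Using $\tilde P$ as the variable near each zero shows that the limit is locally uniform in $P$, and hence continuous.

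If $\deg P=3$, then $J(P)$ is the mean of the integrals of $w^2P(w)^{-2}$ along contours just above and just below the real axis. It is therefore zero if all roots are real, and otherwise

$$J(P)=\operatorname{Re}\Big(2\pi i\operatorname*{Res}_{w=w_+}w^2P(w)^{-2}\Big), \tag{4.2}$$

where $w_+$ is the root in the upper half-plane. By continuity, $J(P)=0$ for every hyperbolic $P$.

Replace $\epsilon$ by $\epsilon(1+w^2)^{3/2}$ in (4.1), and substitute $w=\tan\theta$. Dominated convergence gives

$$F(x)=z^2\int\phi(m)\,\frac{m_3^2}{m_2^4}\,J(P_{\lambda q,\mu z})\,dm \tag{4.3}$$

whenever $P_{\lambda q,\mu z}$ has distinct roots for all $m\in\operatorname{supp}\phi$. By Step 1, $F$ vanishes where $q\le0$, on $\{z>0\}\setminus D$, and near $(0,0,1.1)$.

As $z\to0^+$, $z^{-2}P_{q,z}(zv)$ tends to $3qv^2-2v+1$, which has no real root if $q>1/3$. By (4.2),

$$zJ(P_{q,z})\longrightarrow\int_{\mathbb R}\frac{v^2\,dv}{(3qv^2-2v+1)^2}>0,$$

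locally uniformly in the parameter $q>1/3$. So (4.3) gives $F(0,0,z)>0$ for small $z>0$.

In $D$, for small $z>0$, the quantity $q^2A^2+z^2B^2+z^4C^2$ is bounded below by a constant times $w^4+z^4$ near $w=0$, by a constant times $(w-3)^2+z^2$ near $w=3$, and by a constant times $1+w^6$ elsewhere. Hence $F=O(z)$. We define $f(x)=F(x_1,x_2,|z|)$ for $z\ne0$, and $f=0$ for $z=0$. This is a continuous object, and it remains to check its data.

*Step 4: the data vanish.* By symmetry, it suffices to consider an upward ray that meets $\Omega$. Let $q_0$ and $z_0$ be the values of $q$ and $z$ at its point closest to the axis. Then $0.999<q_0\le1$ and $0<z_0<1.2/0.97$. On the line containing the ray,

$$q=\alpha z-\beta z^2,\qquad\alpha=2q_0/z_0,\quad\beta=q_0/z_0^2.$$

For $z<0$ we have $q<0$, and so $F=0$. It is thus enough to show that $\int F\,dz=0$ over the whole line. By homogeneity, on this line

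$$F=\int w^2k(\eta_0+z\eta_1)\,dw,\qquad\eta_0=(\alpha A,B,0),\quad\eta_1=(-\beta A,0,C).$$

The vector $\eta_0\times\eta_1=(BC,-\alpha AC,\beta AB)$ vanishes only at $w=0$, where it has a simple zero, and its length grows like $w^6$. Since $\int|\eta_0+z\eta_1|^{-2}dz=\pi/|\eta_0\times\eta_1|$, Fubini's theorem applies. For $w\ne0$,

$$\int k(\eta_0+z\eta_1)\,dz=-\frac12\iint\hat\phi(\sigma\eta_0+\tau\eta_1)\,d\sigma\,d\tau.$$

By the Fourier slice theorem, this is a multiple of the integral of $\phi$ over the line $\{m:m\cdot\eta_0=m\cdot\eta_1=0\}$. We show that this line misses $\operatorname{supp}\phi$.

Suppose it contains some $m\in\operatorname{supp}\phi$. Put $q'=\lambda q_0\in(1,5/4)$ and $z'=\mu z_0\in(0,5/4)$. The two orthogonality relations and $A+B+C=1$ give

$$B=-\frac{2q'}{z'}A,\qquad C=\frac{q'}{z'^2}A,\qquad A\Big(1-q'+q'\big(1-1/z'\big)^2\Big)=1.$$

In particular, $A\ne0$.

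If $A<0$, the last equation forces $|A|>4$. But then $C<0$ as well, so $3<w<10/3$ and $|A|<4$, a contradiction.

If $A>0$, then $B<0<C$, so $0<w<1$. For $w\le1/2$ we have $C\ge1$, and therefore

$$q'=\frac{B^2}{4AC}\le\frac{(2-w)^2}{4(3-w)}<1.$$

For $w>1/2$ we have

$$q'=\frac{z'(2-w)}{2w(3-w)}<\frac34.$$

Both contradict $q'>1$. Hence $X_\Omega f=0$. $\square$

## 5. TIKHONOV REGULARIZATION WITH A WEIGHTED SPARSITY PENALTY

Theorem 2.2 gives a cone-beam version of the convergence result in [16]. The resolution has to be limited only near one point of a chord.

Let $D$ be a cube with orthonormal Haar basis $\{\phi_j\}$. Fix a ball $V\subset\Omega$ that meets a chord, and fix a level $N$. Discard the wavelets of level greater than $N$ whose supports meet $V$, and let $E\subset L^2(D)$ be the closed span of the remaining basis functions. Every element of $E$ is PC in $V$. For $1\le p\le2$ and weights $w_j\ge c>0$, put

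$$\mathcal P(h)=\sum_jw_j|\langle h,\phi_j\rangle|^p.$$

We equip $\Gamma$ with a finite measure of full support and use the $L^2$ norm on the measured rays. Then $X_\Omega$ is bounded on $L^2(D)$.

**Corollary 5.1.** *Let $f\in E$ with $\mathcal P(f)<\infty$, and let $\|y_k-X_\Omega f\|\le\delta_k$. Let $f_k$ minimize $\|X_\Omega h-y_k\|^2+\alpha_k\mathcal P(h)$ over $h\in E$, where $\alpha_k>0$. If $\alpha_k\to0$ and $\delta_k^2/\alpha_k\to0$, then $f_k\to f$ in $L^2(U\cap D)$.*

*Proof.* We follow the standard argument; compare [7]. Minimizers exist by coercivity and weak lower semicontinuity. If $h\in E$ has the same data as $f$, then

$$\|X_\Omega f_k-y_k\|^2+\alpha_k\mathcal P(f_k)\le\delta_k^2+\alpha_k\mathcal P(h). \tag{5.1}$$

Taking $h=f$ shows that $(f_k)$ is bounded in $L^2$ and that $X_\Omega f_k\to X_\Omega f$. So every subsequence has a further subsequence that converges weakly to some $h\in E$ with the same data as $f$.

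Along it, Fatou's lemma and (5.1) give $\mathcal P(f_k)\to\mathcal P(h)$. Together with the convergence of each coefficient, this implies convergence in the weighted $\ell_p$ norm, and hence in $L^2$.

The data of $h-f$ vanish for a dense set of sources. They vanish for all sources because the left side of (2.2) is continuous in $a$. Theorem 2.2 now gives $h=f$ on $U$. $\square$

## 6. CONCLUSIONS

For a connected trajectory outside a convex object region, the planar uniqueness theorem for PC functions holds for all convex ROIs around a point exactly when that point lies on a chord. In that case the whole irradiated region is determined. For a circular scan, it is enough that the object be PC near one point of the ROI in the disk bounded by the orbit, whereas known subregions off the source plane can fail.

These results concern continuous data, and we have proved no stability estimate. Off the source plane, circular scans are unstable even without truncation [9]. Theorem 3.1 concerns small ROIs, so it does not decide which larger ROIs that miss every chord still give uniqueness.

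## REFERENCES

[1] M. F. Atiyah, R. Bott, and L. Gårding. Lacunas for hyperbolic differential operators with constant coefficients I. *Acta Math.*, 124:109–189, 1970.

[2] R. Azencott, B. G. Bodmann, T. Chowdhury, D. Labate, A. Sen, and D. Vera. Region-of-interest reconstruction from truncated cone-beam projections. arXiv:1502.01114, 2015.

[3] J. Boman and E. T. Quinto. Support theorems for Radon transforms on real analytic line complexes in three-space. *Trans. Amer. Math. Soc.*, 335:877–890, 1993.

[4] H.-J. Borchers. Über die Vollständigkeit lorentzinvarianter Felder in einer zeitartigen Röhre. *Nuovo Cimento*, 19:787–793, 1961.

[5] M. Charles, R. Clackdoyle, and S. Rit. Cone-beam reconstruction for a circular trajectory with transversely-truncated projections based on the virtual fan-beam method. *Proc. SPIE*, 12304:1230405, 2022.

[6] M. Courdurier, F. Noo, M. Defrise, and H. Kudo. Solving the interior problem of computed tomography using a priori knowledge. *Inverse Problems*, 24:065001, 2008.

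[7] I. Daubechies, M. Defrise, and C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.*, 57:1413–1457, 2004.

[8] F. Dennerlein, F. Noo, H. Schöndube, G. Lauritsch, and J. Hornegger. A factorization approach for cone-beam reconstruction on a circular short-scan. *IEEE Trans. Med. Imaging*, 27:887–896, 2008.

[9] D. V. Finch. Cone beam reconstruction with sources on a curve. *SIAM J. Appl. Math.*, 45:665–673, 1985.

[10] I. M. Gelfand and M. I. Graev. Crofton's function and inversion formulas in real integral geometry. *Funct. Anal. Appl.*, 25:1–5, 1991.

[11] N. Gindrier, L. Desbat, and R. Clackdoyle. CB reconstruction for the 3-sin trajectory with transverse truncation. In *Proc. 16th International Meeting on Fully 3D Image Reconstruction in Radiology and Nuclear Medicine*, 2021.

[12] C. Hamaker, K. T. Smith, D. C. Solmon, and S. L. Wagner. The divergent beam X-ray transform. *Rocky Mountain J. Math.*, 10:253–283, 1980.

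[13] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, Berlin, second edition, 1990.

[14] J. Ilmavirta and K. Mönkkönen. Unique continuation of the normal operator of the X-ray transform and applications in geophysics. *Inverse Problems*, 36:045014, 2020.

[15] E. Katsevich, A. Katsevich, and G. Wang. Stability of the interior problem with polynomial attenuation in the region of interest. *Inverse Problems*, 28:065022, 2012.

[16] E. Klann, E. T. Quinto, and R. Ramlau. Wavelet methods for a weighted sparsity penalty for region of interest tomography. *Inverse Problems*, 31:025001, 2015.

[17] H. Kudo, M. Courdurier, F. Noo, and M. Defrise. Tiny a priori knowledge solves the interior problem in computed tomography. *Phys. Med. Biol.*, 53:2207–2231, 2008.

[18] M. Lee, Y. Han, J. P. Ward, M. Unser, and J. C. Ye. Interior tomography using 1D generalized total variation. Part II: Multiscale implementation. *SIAM J. Imaging Sci.*, 8:2452–2486, 2015.

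[19] J. D. Pack, F. Noo, and R. Clackdoyle. Cone-beam reconstruction using the backprojection of locally filtered projections. *IEEE Trans. Med. Imaging*, 24:70–85, 2005.

[20] E. Y. Sidky, Y. Zou, D. Xia, and X. Pan. A consistency condition for cone-beam CT with general source trajectories. *Proc. SPIE*, 5747, 2005.

[21] H. K. Tuy. An inversion formula for cone-beam reconstruction. *SIAM J. Appl. Math.*, 43:546–552, 1983.

[22] J. Yang, H. Yu, M. Jiang, and G. Wang. High-order total variation minimization for interior tomography. *Inverse Problems*, 26:035013, 2010.

[23] Y. Ye, H. Yu, and G. Wang. Exact interior reconstruction with cone-beam CT. *Int. J. Biomed. Imaging*, 2007:10693, 2007.

[24] H. Yu and G. Wang. Compressed sensing based interior tomography. *Phys. Med. Biol.*, 54:2791–2805, 2009.

[25] Y. Zou and X. Pan. Exact image reconstruction on PI-lines from minimum data in helical cone-beam CT. *Phys. Med. Biol.*, 49:941–959, 2004.
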